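# The Exact Approximation Ratio of Eigen-Design for Query Answering under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Eigen-Design algorithm of Li and Miklau answers a workload $W$ of linear queries by measuring weighted eigenvectors of $W^TW$. We determine how far its root mean square error can be from that of the best strategy for the Gaussian matrix mechanism. On $n$ cells the ratio is at most $\sqrt{(1+\sqrt n)/2}$. When $n$ is a perfect square this is exactly the supremum, already over weighted one-dimensional range queries. When $W^TW$ is Toeplitz the ratio is below $\sqrt2$, and this constant is also sharp. We give bounds, tight up to constants, for the algorithm's two faster variants, whose analysis was left open. Finally, we show that the exponent $1/4$ cannot be improved by any rotation-equivariant choice of polynomially many design queries. With $N$ design queries, $n^2\le N\le 2^n$, the best ratio is $\Theta((n/\log N)^{1/4})$ for such choices and $\Theta((n/\log N)^{1/2})$ for workload-independent ones.

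## 1 Introduction

Differential privacy [4] limits what a data release can reveal about any one record. When many counting queries are answered together, the accuracy available at a given privacy level depends heavily on how the noise is correlated. The matrix mechanism [9] expresses this choice as a *strategy*: a second set of queries, measured with independent noise, from which the workload answers are recovered by least squares.

Li and Miklau [10] proposed selecting the strategy in two steps. One first fixes a small set of *design queries*, and then optimizes one weight for each. Their Eigen-Design algorithm uses the eigenvectors of the workload as design queries. In their experiments its error was always within a factor of 1.3 of optimal. Their proven guarantee depends on the spectrum and is much weaker. It can be as large as $\sqrt n$ on $n$ cells, and it has order $\sqrt{n/\log n}$ even for the cumulative distribution function (CDF). They left open whether any guarantee holds for their two faster variants.

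We settle these questions, and we find the limits of the design-query method for two broad classes of design sets. All ratios refer to root mean square error and compare with the best strategy for the same matrix mechanism.

- **The worst case.** The ratio of Eigen-Design is at most $\sqrt{(1+\sqrt n)/2}$, and for square $n$ weighted range queries come arbitrarily close to this value (Theorem 1). Unweighted predicate queries already force $\Omega(n^{1/4})$.

- **Stationary workloads.** If $W^TW$ is Toeplitz, the ratio is below $\sqrt2$ (Theorem 2). The constant is sharp. It is also the limiting ratio for the CDF, which was the outlier in the experiments of [10] (Theorem 3).

- **The faster variants.** Principal vector optimization with $k\ge1$ vectors, and eigen-query separation with groups of size $k\ge2$, both have worst-case ratio $\Theta(n^{1/4}+\sqrt{n/k})$ (Theorem 4). The group size $n^{1/3}$ recommended in [10] therefore worsens the exponent to $1/3$.

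- **Other design sets.** For $n^2\le N\le2^n$, the best workload-independent design of size $N$ has ratio $\Theta((n/\log N)^{1/2})$. The best rotation-equivariant design has ratio $\Theta((n/\log N)^{1/4})$ (Theorem 5). In contrast, $2n$ design queries taken from eigenvectors of adaptively chosen sub-workloads give ratio at most $\sqrt{2\log_2n}$ (Theorem 6).

The analysis rests on the diagonal $d$ of $(W^TW)^{1/2}$. After normalization, the optimal squared error is at least $\|d\|_2^2$, while that of Eigen-Design is at most $\|d\|_1\|d\|_\infty$. The algorithm can thus fail only if a few cells have unusually large entries in $d$. Our lower bounds make many eigenvectors share such a cell. Our result for stationary workloads comes from a matrix inequality: no diagonal entry of the square root of a positive semidefinite Toeplitz matrix exceeds twice the average.

These results concern the accuracy of the design-query method. They do not speed up the convex solvers that optimize over all strategies.

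Sec. 2 gives definitions. Sec. 3 analyzes Eigen-Design, Sec. 4 its faster variants, and Sec. 5 other design sets. Sec. 6 discusses related work and Sec. 7 concludes.

## 2 Background

We write $\preceq$ for the positive semidefinite order, $X^+$ for the pseudo-inverse, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a set $S$ of cells, $G_S$ is the principal submatrix of $G$ on $S$, and $E(S)=\mathbf 1_S\mathbf 1_S^T$.

### 2.1 Workloads, Strategies and Error

The data is a vector $x$ of $n$ cell counts. A workload is a nonzero $m\times n$ matrix $W$, with Gram matrix $G=W^TW$. It is a *weighted range workload* if every row is a multiple of the indicator of an interval. The Gram matrices of such workloads are exactly the nonnegative combinations of the matrices $E(I)$, for intervals $I$.

A strategy is a matrix $A$ with $n$ columns, and we write $X=A^TA$. Its sensitivity $\Delta(A)$ is the largest $L_2$ norm of a column. The $(\epsilon,\delta)$-matrix mechanism adds Gaussian noise proportional to $\Delta(A)$ to $Ax$ and estimates $Wx$ by least squares.

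**Definition 1 (Cost and ratio).** If $RA=W$ has a solution, the cost of $A$ is
$$\Delta(A)^2\min\{\|R\|_F^2: RA=W\}=\big(\max_jX_{jj}\big)\operatorname{tr}(GX^+).$$
Otherwise the cost is infinite. The least cost is $\mathrm{opt}(G)$, and the *ratio* of $A$ is $\sqrt{\mathrm{cost}/\mathrm{opt}(G)}$.

The root mean square error equals $\sqrt{\mathrm{cost}}$ times a factor depending only on $\epsilon$, $\delta$ and $m$ [9, 10]. The cost depends only on $G$ and $X$, so we may replace $W$ by any matrix with the same Gram matrix. We also refer to $X$ as the strategy.

**Proposition 1 (Basic rules).**

(a) $\mathrm{opt}(G_S)\le\mathrm{opt}(G)$. Adding strategy queries without raising the sensitivity does not raise the cost.

(b) If the columns of $W$ are split into parts having strategies of costs $c_a$, then rescaling and combining those strategies gives cost at most $\sum_a c_a$.

(c) If the rows are split instead, the combined cost is at most $(\sum_a\sqrt{c_a})^2$.

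(d) Let $v_i$, $i\in K$, be orthonormal eigenvectors of $G$ with eigenvalues $s_i^2>0$. A strategy of sensitivity 1 has cost at least
$$\Big(\sum_{i\in K}s_i\Big)^2\Big/\sum_{i\in K}v_i^TXv_i.$$

(e) Let $P$ be the projection onto the span of the indicators of disjoint sets $B_a$. Then $\limsup_{G\to P}\mathrm{opt}(G)\le\sum_a1/|B_a|$.

*Proof.* For (a), delete columns from $RA=W$, or pad $R$ with zeros.

For (b) and (c), scale each strategy to sensitivity 1. In (b), arrange them block-diagonally. In (c), stack them with factors $\sqrt{\beta_a}$, where $\beta_a\propto\sqrt{c_a}$ and $\sum_a\beta_a=1$.

For (d), finite cost puts each $v_i$ in the range of $X$, so $v_i^TX^+v_i\ge1/(v_i^TXv_i)$. Apply Cauchy–Schwarz to $\sum_{i\in K}s_i^2/(v_i^TXv_i)$.

For (e), the matrix $X=(1-\gamma)\sum_aE(B_a)+\gamma I$ is invertible and has diagonal at most 1. The function $\operatorname{tr}(GX^{-1})$ is continuous in $G$ and is at most $(1-\gamma)^{-1}\sum_a1/|B_a|$ at $G=P$. Let $\gamma\to0$. ∎

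### 2.2 The Eigen-Design Algorithm

Write $G=\sum_is_i^2v_iv_i^T$, with $s_1\ge\dots\ge s_n\ge0$ and orthonormal *eigen-queries* $v_i$. In our notation, the algorithm of [10] is as follows.

> **Program 1 (Eigen-Design).**
> 1. Compute the eigen-queries and discard those with $s_i=0$.
> 2. *Weighting.* Choose $u\ge0$ to minimize $\sum_is_i^2/u_i$, subject to $\sum_iu_iv_i(j)^2\le1$ for every cell $j$.
> 3. *Completion.* Return $X=\sum_iu_iv_iv_i^T+D$, where the diagonal matrix $D$ raises every diagonal entry of $X$ to 1.

Let $\mathrm{eig}(G)$ be the cost of the output. All our upper bounds hold for every choice of eigenbasis, with or without completion.

Put $F(G)=\operatorname{tr}G^{1/2}=\sum_is_i$. The *singular value bound* [11] is $\mathrm{opt}(G)\ge F(G)^2/n$. The guarantee proved in [10] is a ratio of at most $\sqrt{ns_1/F(G)}$.

## 3 The Approximation Ratio of Eigen-Design

We first give a bound for each individual workload. We then evaluate it in the worst case and on stationary workloads, and show that it is sharp in both settings.

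### 3.1 The Profile of a Workload

**Definition 2 (Profile).** The profile of $G$ is the vector $d=d(G)$ with entries $d_j=(G^{1/2})_{jj}$. Thus $\|d\|_1=F(G)$.

**Proposition 2 (Profile bounds).**
$$F(G)^2/n\;\le\;\|d\|_2^2\;\le\;\mathrm{opt}(G)\;\le\;\mathrm{eig}(G)\;\le\;\|d\|_1\|d\|_\infty .$$

*Proof.* The first inequality is Cauchy–Schwarz. For the second, take $W=G^{1/2}=RA$ with $\Delta(A)=1$. Then $d_j$ is the inner product of row $j$ of $R$ with column $j$ of $A$, so $\sum_jd_j^2\le\|R\|_F^2$. The third holds by definition. For the last, the weights $u_i=s_i/\|d\|_\infty$ are feasible in Step 2 and have objective value $\|d\|_1\|d\|_\infty$. ∎

The strategy used in the last step is from [11]. The second inequality has a known counterpart in quantum information, described in Sec. 6.

### 3.2 The Worst Case

**Theorem 1 (Worst-case ratio).** On every workload with $n$ cells, the ratio of Eigen-Design is at most
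$$\sqrt{(1+\sqrt n)/2}.$$
Its supremum over weighted range workloads whose Gram matrices have $n$ distinct eigenvalues is at least $\sqrt{(1+\lfloor\sqrt n\rfloor)/2}$.

*Proof.* Let $d_j$ be the largest entry of $d$. Then $\|d\|_1\|d\|_\infty=d^TMd$, where $M=(e_j\mathbf 1^T+\mathbf 1e_j^T)/2$. The largest eigenvalue of $M$ is $(1+\sqrt n)/2$, so the upper bound follows from Proposition 2.

For the lower bound, let $r=\lfloor\sqrt n\rfloor$. The case $r=1$ is trivial, so assume $r\ge2$.

*The workload.* Split the first $r^2$ cells into consecutive intervals: $B_0=\{1\}$, followed by $B_1,\dots,B_{r-1}$ of length $r+1$ each. Let $b_a$ be the indicator of $B_a$ scaled to unit norm, and let $P=\sum_ab_ab_a^T$. We perturb $P$ so that its top $r$ eigenvectors share cell 1 equally.

Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,r-1$ with zero diagonal, $J_{01}=1/\sqrt2$, and $J_{a,a+1}=1/2$ for $a\ge1$. Put $\phi_i=(2i-1)\pi/(2r)$ for $1\le i\le r$. The cosine recurrence and $\cos r\phi_i=0$ show that
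$$y_i=r^{-1/2}\big(1,\ \sqrt2\cos\phi_i,\ \dots,\ \sqrt2\cos (r-1)\phi_i\big)$$
is a unit eigenvector of $J$ with eigenvalue $\cos\phi_i$.

For $a\ge1$, let $L_a$ be the Laplacian of the path on $B_a$. Choose $c_a>0$ so that the nonzero eigenvalues of all the matrices $c_aL_a$ are distinct. Define
$$H=\sum_{a,a'}J_{aa'}b_ab_{a'}^T-\sum_{a\ge1}c_aL_a+\sum_{j>r^2}j\,e_je_j^T,\qquad G=P+\eta I+\tau H.$$

Fix $\eta>0$. For small $\tau>0$, the eigenvalues of $G$ are positive and distinct, and the eigenvectors do not depend on $\tau$. The top $r$ are $v_i=\sum_ay_i(a)b_a$, and they satisfy $v_i(1)^2=1/r$. The others are the nonconstant eigenvectors of the paths and the vectors $e_j$ with $j>r^2$.

*It consists of range queries.* The matrix $b_ab_{a+1}^T+b_{a+1}b_a^T$ is a positive multiple of $E(B_a\cup B_{a+1})-E(B_a)-E(B_{a+1})$. Also,
$$-(e_j-e_{j+1})(e_j-e_{j+1})^T=E(\{j,j+1\})-2E(\{j\})-2E(\{j+1\}).$$
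So negative coefficients in $H$ occur only on the sets $B_a$ and on singletons. For small $\tau$ they are absorbed by $P+\eta I$.

*The output of the algorithm.* With this eigenbasis and $\tau=0$, the objective of Step 2 is
$$\sum_{i\le r}\frac1{u_i}+\eta\sum_{i\le n}\frac1{u_i}.$$
The constraint at cell 1 is $\sum_{i\le r}u_i\le r$. Summing all constraints gives $\sum_{i\le n}u_i\le n$. Hence the objective is at least $r+\eta n$, with equality only at the feasible point $u=\mathbf 1$.

The feasible set is compact and independent of $\tau$. The objective at $\tau$ is within a factor $1+o(1)$ of the objective at $0$, uniformly in $u$. Therefore the optimal weights tend to $\mathbf 1$ as $\tau\to0$. It follows that $D\to0$, $X\to I$, and $\mathrm{eig}(G)\to r+\eta n$.

Now let $\eta\to0$. The cost tends to $r$. By Proposition 1(e), the optimum is in the limit at most $1+\frac{r-1}{r+1}=\frac{2r}{r+1}$. The limiting squared ratio is thus at least $(r+1)/2$. ∎

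**Example 1.** The main experiments in [10] use $n=2048$. At that size the worst-case ratio lies between 4.79 and 4.81.

The construction above uses carefully chosen weights and nearly equal eigenvalues. Neither is needed for the order $n^{1/4}$.

**Lemma 1 (Shared cell).** Suppose that for some cell $j$, every $i\in K$ has $s_i>0$ and $v_i(j)^2\ge\mu>0$. Then every strategy $X=\sum_iu_iv_iv_i^T+D$, with $u\ge0$ and $D\succeq0$ diagonal, has cost at least
$$\frac{(\sum_{i\in K}s_i)^2}{|K|+1/\mu}.$$

*Proof.* Scale to sensitivity 1. Cell $j$ gives $\sum_{i\in K}u_i\le1/\mu$, and $D\preceq I$ gives $v_i^TXv_i\le u_i+1$. Apply Proposition 1(d). ∎

**Proposition 3 (Predicate queries).** For $1\le i\le m$, let query $i$ count one common cell together with $i$ cells of its own, so that $n=1+m(m+1)/2$. Every strategy of the form in Lemma 1 has ratio $\Omega(n^{1/4})$ on this workload.

*Proof.* Measuring the common cell and the total of each query's own cells has cost $2m$.

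We have $WW^T=\operatorname{diag}(1,\dots,m)+\mathbf 1\mathbf 1^T$. For each $1\le k<m$, the equation $\sum_i(\lambda-i)^{-1}=1$ has a root $\lambda=k+t$ with $0<t<1$. This root is a simple eigenvalue, with eigenvector $y(i)=(\lambda-i)^{-1}$. The corresponding eigen-query is $W^Ty/(\sqrt\lambda\,\|y\|)$, whose squared entry at the common cell is $1/(\lambda\|y\|^2)$.

The equation for $\lambda$ can be written as
$$\frac1t-\frac1{1-t}=1-\sum_{i=1}^{k-1}\frac1{i+t}+\sum_{i=1}^{m-k-1}\frac1{i+1-t}.$$
For $m/3\le k\le2m/3$, both sums are $\ln m+O(1)$. So $t$ is bounded away from 0 and 1, and $\|y\|^2=O(1)$. Lemma 1 applies with $|K|=\Theta(m)$, $s_i=\Theta(\sqrt m)$ and $\mu=\Omega(1/m)$. The cost is $\Omega(m^2)$, and the ratio is $\Omega(\sqrt m)$. ∎

Adding unused cells extends this example to every large $n$.

### 3.3 Stationary Workloads

**Definition 3 (Stationarity).** A workload is *stationary* if $G$ is Toeplitz. More generally, suppose that the cells form a grid $[\ell]\times[p]$. The workload is *stationary in the first attribute* if $G_S$ is Toeplitz for every line $S=[\ell]\times\{c\}$.

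**Example 2.** Take finitely many finitely supported patterns on the integers, such as windows of several lengths with arbitrary weights. Include every translate of each pattern, truncated to the domain. The resulting workload is stationary. It is essential here that translates overlapping the boundary are kept.

We need two facts about how the profile changes when cells are removed.

**Lemma 2 (Removing cells).** For every $G\succeq0$:

(a) If $j\in S$, then $d_j(G)\le d_j(G_S)$.

(b) If $S$ consists of all cells except $j$, then $d_j(G)\le2\,(F(G)-F(G_S))$.

*Proof.* For (a), let $M=G^{1/2}$. Then $(M_S)^2\preceq(M^2)_S=G_S$. The square root is operator monotone, so $M_S\preceq(G_S)^{1/2}$.

For (b), let $\Pi$ be the coordinate projection onto $S$. Then
$$F(G_S)=\|G^{1/2}\Pi\|_*\le\|G^{1/4}\|_F\|G^{1/4}\Pi\|_F=\sqrt{F(G)\,(F(G)-d_j)}\le F(G)-d_j/2.\qquad∎$$

**Theorem 2 (Stationary workloads).** Every positive semidefinite $n\times n$ Toeplitz matrix $G$ satisfies
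$$\max_j\,(G^{1/2})_{jj}\le\frac{2}{n+1}\operatorname{tr}G^{1/2}.\tag{1}$$
Consequently, on a stationary workload the ratio of Eigen-Design is less than $\sqrt2$, even when measured against the singular value bound. On a workload over $[\ell]\times[p]$ that is stationary in the first attribute, the ratio is at most $\sqrt2\,p^{1/4}$ for every $\ell$.

*Proof.* All windows of $k$ consecutive cells have the same principal submatrix $T_k$. Let $F_k=F(T_k)$. By Lemma 2(b), $F_k$ is nondecreasing in $k$. Reversing the order of the cells preserves $G$, so it suffices to bound $d_j$ for $j\le(n+1)/2$.

First consider windows of length $j$. For each $i\in[j]$, the window $\{j-i+1,\dots,2j-i\}$ lies in the domain and has cell $j$ in position $i$. Lemma 2(a) gives $d_j\le(T_j^{1/2})_{ii}$. Summing over $i$ yields
$$F_j\ge j\,d_j.$$

Next let $j<k\le n+1-j$. The window $\{j,\dots,j+k-1\}$ lies in the domain, and removing cell $j$ from it leaves a window of length $k-1$. The two parts of Lemma 2 together give
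$$F_k-F_{k-1}\ge d_j/2.$$

Adding these inequalities,
$$F_n\ge F_{n+1-j}\ge j\,d_j+(n+1-2j)\frac{d_j}2=\frac{n+1}2\,d_j.$$
This proves (1). Proposition 2 then gives $\mathrm{eig}(G)\le2F(G)^2/(n+1)$.

For the last claim, let $S$ be the line through cell $j$. Lemma 2(a), inequality (1), and the singular value bound for $G_S$ give
$$d_j\le\frac{2F(G_S)}{\ell+1}\le2\sqrt{\mathrm{opt}(G)/\ell}.$$
Since $\|d\|_1\le\sqrt{\ell p\cdot\mathrm{opt}(G)}$, Proposition 2 gives $\mathrm{eig}(G)\le2\sqrt p\cdot\mathrm{opt}(G)$. ∎

The *CDF workload* consists of the $n$ prefixes of the domain. The *two-sided CDF workload* consists of the $2n-1$ intervals that are prefixes or suffixes. The latter has $G_{ij}=n-|i-j|$, so it is stationary.

**Theorem 3 (Sharpness and the CDF).** On both of these workloads, the ratio of Eigen-Design tends to $\sqrt2$ as $n\to\infty$.

*Proof.* Put $c=1$ for the CDF and $c=2$ for the two-sided CDF. Let $L$ be the Laplacian of the path on $[n]$.

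*Eigen-queries.* For the CDF, $G^{-1}=L+e_ne_n^T$. For the two-sided CDF, put $z=e_1+e_n$. Then $LG=2I-z\mathbf 1^T$ and $Gz=(n+1)\mathbf 1$, so $2G^{-1}=L+zz^T/(n+1)$.

The vector $v(j)=\cos((j-\frac12)\theta-\varphi)$ satisfies the interior rows of
$$cG^{-1}v=4\sin^2(\theta/2)\,v.$$
For $k=0,\dots,n-1$, the following choices also satisfy the two boundary rows.

- For the CDF, take $\varphi=0$ and $\theta=(2k+1)\pi/(2n+1)$. Then $v(0)=v(1)$, $v(n+1)=0$, and $\|v\|^2=(2n+1)/4$.
- For the two-sided CDF, take $\theta=(k\pi+2\varphi)/n$, so that $v(n+1-j)=(-1)^kv(j)$. For odd $k$, take $\varphi=0$. For even $k$, the boundary condition is $n(v(1)-v(0))=v(1)+v(0)$, that is, $n\tan(\theta/2)\tan\varphi=1$. It has a root $\varphi\in(0,\pi/2)$, and $\varphi\le2/(k\pi)$ when $k>0$.

In each case the $n$ angles $\theta$ are distinct and lie in $(0,\pi)$. So the spectrum is simple and these are all the eigenvectors.

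*Cost of Eigen-Design.* Let $K$ consist of the indices $\ln n\le k\le n/\ln n$. Uniformly on $K$, we have $\theta\sim k\pi/n$, $v(1)\to1$, and $\|v\|^2=n/2+O(1/\sin\theta)\sim n/2$. The corresponding singular value is asymptotic to $\sqrt c\,n/(\pi k)$. Apply Lemma 1 at cell 1, with $\mu=(2-o(1))/n$ and $|K|=o(n)$:
$$\mathrm{eig}(G)\ge(2-o(1))\,c\,n\ln^2n/\pi^2 .$$

*Cost of the optimum.* We use the square-root factorization [6]. Let $B$ be the lower triangular Toeplitz matrix formed from the coefficients $\binom{2k}k4^{-k}$ of $(1-x)^{-1/2}$. Then $B^2$ is the prefix matrix. Every row and column of $B$ has squared norm at most $\kappa=(\ln n)/\pi+O(1)$.

Use $B$ together with the total count as the strategy. Its squared sensitivity is at most $\kappa+1$. Every prefix or suffix is recovered with coefficients of squared norm at most $\kappa+1$. Hence $\mathrm{opt}(G)\le cn(\kappa+1)^2$, and the ratio is at least $\sqrt2-o(1)$.

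The matching upper bound for the two-sided CDF is Theorem 2. For the CDF, every unit eigenvector has squared entries at most $4/(2n+1)$. So $\|d\|_\infty\le2F(G)/n$, and Proposition 2 applies. ∎

### 3.4 The $\epsilon$-Matrix Mechanism

Under $\epsilon$-differential privacy, the matrix mechanism uses Laplace noise, and $\Delta(A)$ becomes the largest $L_1$ norm of a column. Li and Miklau observed that eigen-queries lose their advantage in this setting. In the worst case they do no better than the identity strategy.

**Proposition 4 ($L_1$ sensitivity).** With $L_1$ sensitivity, optimally weighted eigen-queries and the identity strategy both have ratio at most $\sqrt n$. If $n$ is a power of two, the supremum is $\sqrt n$ for both.

*Proof.* The $L_1$ optimum is at least the $L_2$ optimum, hence at least $F(G)^2/n$. The identity costs $\operatorname{tr}G\le F(G)^2$, and it has ratio exactly $\sqrt n$ on the total count. The strategy with rows $\sqrt{s_i}\,v_i$ has $L_1$ sensitivity at most $\sqrt{F(G)}$ by Cauchy–Schwarz, so it also costs at most $F(G)^2$.

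Now let $G$ have a Hadamard eigenbasis and distinct eigenvalues in $[1,1+\eta]$. A strategy with rows $\lambda_iv_i$ costs at least $\frac1n(\sum_i|\lambda_i|)^2\sum_i\lambda_i^{-2}\ge n^2$. Its columns have equal $L_1$ norms, so completion adds nothing. The identity costs at most $(1+\eta)n$. Let $\eta\to0$. ∎

We return to $L_2$ sensitivity for the rest of the paper, except where stated.

## 4 Analysis of the Optimizations

Li and Miklau describe two ways to shrink the weighting problem. We formalize them as follows.

*Principal vector optimization* performs Step 2 of Program 1 under one extra constraint: all retained eigen-queries after the first $k$ receive the same weight.

*Eigen-query separation* cuts the retained eigen-queries, in order of decreasing eigenvalue, into groups of size $k$. The last group may be smaller. It solves Step 2 for each group alone, obtaining strategies $X_a$ with objective values $c_a$. It then chooses factors $\beta_a$ to minimize $\sum_ac_a/\beta_a$, subject to $\sum_a\beta_aX_a$ having diagonal at most 1. For $k=1$ this is the original algorithm.

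**Theorem 4 (The two optimizations).** With or without a final completion step, the worst-case ratio is
$$\Theta\big(n^{1/4}+\sqrt{n/k}\big)$$
for principal vector optimization with $1\le k\le n$, and for eigen-query separation with $2\le k\le n$.

*Proof.* Write $F=F(G)$. We have shown that $F\|d\|_\infty\le\sqrt n\cdot\mathrm{opt}(G)$ and $F^2\le n\cdot\mathrm{opt}(G)$. Proposition 3 gives the lower bound $\Omega(n^{1/4})$ for both methods. It remains to prove the upper bounds, and the lower bound $\Omega(\sqrt{n/k})$ for large $n$ and $k\le\sqrt n$.

*Principal vectors, upper bound.* If $G$ has rank at most $k$, apply Theorem 1. Otherwise take weights proportional to $\max(s_i,s_{k+1})$. Before rescaling, the diagonal is at most $\|d\|_\infty+s_{k+1}$ and the objective is at most $F$. Since $s_{k+1}\le F/k$, the cost is at most $F\|d\|_\infty+F^2/k$.

*Principal vectors, lower bound.* Let $P$ project onto the indicators of $2k$ disjoint sets of size $\lfloor n/(2k)\rfloor$, and let $G=P+\eta I$. For small $\eta$, Proposition 1(e) gives $\mathrm{opt}(G)=O(k^2/n)$.

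The common weight $u$ satisfies $(n-k)u\le\operatorname{tr}X\le n$, so $u\le2$. There are $k$ non-principal eigen-queries with $s_i\ge1$, and each has $v_i^TXv_i\le3$ after completion. By Proposition 1(d), the cost is at least $k/3$.

*Separation, upper bound.* Taking $\beta_a\propto\sqrt{c_a}$ gives cost at most $(\sum_a\sqrt{c_a})^2$. The weights in Proposition 2 show that $c_1\le F\|d\|_\infty$. For a later group $I_a$, unit weights are feasible, so
$$\sqrt{c_a}\le\Big(\sum_{i\in I_a}s_i^2\Big)^{1/2}\le\frac1{\sqrt k}\sum_{i\in I_{a-1}}s_i.$$
Hence $\sum_a\sqrt{c_a}\le\sqrt{F\|d\|_\infty}+F/\sqrt k$.

*Separation, lower bound.* Let $h$ be the largest power of two with $2hk\le n$. Take $h$ common cells carrying an orthonormal Hadamard basis $f_1,\dots,f_h$. For each $a\in[h]$, take $k-1$ further pairs of cells and one spare cell. Define two groups of $k$ unit vectors:

- $I_a$ contains $f_a$ and the normalized sums of the $k-1$ pairs.
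- $I_a'$ contains the indicator of the spare cell and the normalized differences of the same pairs.

These $2hk$ vectors are orthonormal. Give them distinct eigenvalues in $[1,2]$, ordered so that the algorithm forms exactly these groups. Leave any other cells unused. Then $\mathrm{opt}(G)\le\operatorname{tr}G\le4hk$.

Within a group the vectors have disjoint supports, and each has constant absolute value on its support. The group's optimal strategy therefore has diagonal 1 on all those supports. The constraints on the factors reduce to
$$\sum_a\beta_a\le1,\qquad\beta_a+\beta_a'\le1\quad(a\in[h]).$$
At the optimum $\beta_a'=1-\beta_a$, so completion adds nothing on the paired cells. Each pair sum in $I_a$ is then an eigenvector of the final $X$, with eigenvalue $2\beta_a$. The cost is at least
$$\sum_a\frac{k-1}{2\beta_a}\ge\frac{(k-1)h^2}2.$$
The squared ratio is at least $h/16\ge n/(64k)$. ∎

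For either method, taking $k$ of order $\sqrt n$ preserves the worst-case order of the full algorithm, and no smaller order does so within the stated ranges of $k$.

## 5 Limits on the Design Queries

Could a different or larger design set do better? The candidates compared experimentally in [10] are of two kinds. Wavelet and Fourier queries ignore the workload. Eigen-queries depend on the workload but ignore the coordinate system of the cells. We determine the best possible ratio for each kind.

### 5.1 Oblivious and Spectral Rules

**Definition 4 (Design rule).** A design rule of size $N$ assigns to each Gram matrix $G$ a possibly random list $\mathcal Q(G)$ of $N$ queries, with zero queries allowed. Its ratio is the supremum over $G$ of the expected ratio of the best weighting of $\mathcal Q(G)$.

The rule is *oblivious* if the distribution of $\mathcal Q(G)$ does not depend on $G$. It is *spectral* if it is rotation-equivariant: for every orthogonal $O$, the list $\mathcal Q(OGO^T)$ has the same distribution as $O\mathcal Q(G)$.

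Eigen-queries form a spectral rule when the basis of each eigenspace is chosen uniformly at random. So do Krylov vectors of $G$ started from Gaussian vectors.

**Theorem 5 (Optimal design rules).** Let $n^2\le N\le2^n$.

(a) The best ratio of an oblivious rule of size $N$ is $\Theta((n/\log N)^{1/2})$. The lower bound also holds with $L_1$ sensitivity.

(b) The best ratio of a spectral rule of size $N$ is $\Theta((n/\log N)^{1/4})$. The lower bound holds even for the union of a spectral rule of size $N$, an oblivious rule of size $N$, and the single-cell queries.

We use three standard facts.

- **Sign rounding** [14]. If $g\sim\mathcal N(0,X)$ and $X$ has unit diagonal, then $\mathbb E[\operatorname{sign}(g)\operatorname{sign}(g)^T]\succeq\frac2\pi X$.
- **Random projection** [2, Lemma 2.2]. Let $z$ be uniform on the unit sphere of $\mathbb R^a$, and let $\Pi$ be a projection of rank $h<a$. Each of the events $\|\Pi z\|^2\le e^{-3}h/a$ and $\|\Pi z\|^2\ge5h/a$ has probability at most $e^{-h}$.
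- **Covariance estimation** [18, Sec. 4.6]. There are constants $C,c>0$ with the following property. If $M\ge Cb$, the empirical second moment of $M$ independent samples from $\mathcal N(0,V)$ in $\mathbb R^b$ lies between $V/2$ and $2V$, except with probability $2e^{-cM}$.

*Proof of Theorem 5.* We may assume that $n$ is large.

*Upper bound in (a).* Split the cells into blocks of size at most $b=\lfloor\frac12\log_2N\rfloor$. Include all sign vectors on each block, for a total of at most $n\sqrt N\le N$ queries.

For a block $S$, complete an optimal strategy for $G_S$ to unit diagonal and apply sign rounding. This gives a weighting of the sign vectors with cost at most $\frac\pi2\mathrm{opt}(G_S)$. By Proposition 1(a) and (b), the total cost is at most $\frac\pi2\lceil n/b\rceil\,\mathrm{opt}(G)$.

*Lower bound in (a).* Let the workload be one uniformly random sign vector $z$. Its optimum is 1 under either sensitivity. By Hoeffding's inequality, with probability at least $1/2$ every design query satisfies $\langle q,z\rangle^2\le2\ln(4N)\|q\|^2$.

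A weighting of sensitivity 1 has $\operatorname{tr}X\le n$, so on this event $z^TXz\le2n\ln(4N)$. Its cost is at least $n^2/(z^TXz)\ge n/(2\ln(4N))$. Averaging gives a fixed $z$ with the claimed expected ratio.

*Upper bound in (b).* Choose a uniformly random eigenbasis, and take $W$ to have rows $s_iv_i^T$. Put $b=\lfloor\frac14\log_2N\rfloor$ and $k=b\lfloor\sqrt{n/b}\rfloor$. Split the first $k$ rows into blocks $I$ of size $b$, and write $W_I$ for the rows in block $I$.

The rule lists the eigen-queries and, for each block, $4^b$ queries $y^TW_I$ with independent $y\sim\mathcal N(0,\mathrm{Id}_b)$. It is spectral and uses at most $n+\sqrt{nN}\le N$ queries.

To exhibit good weights, take an optimal factorization $W=RA$ with $\Delta(A)=1$, and let $\Sigma=RR^T$. Then $\operatorname{tr}\Sigma=\mathrm{opt}(G)$, and every column $w$ of $W_I$ satisfies $ww^T\preceq\Sigma_I$. Put $t_I=\operatorname{tr}\Sigma_I$. A block with $t_I=0$ is zero and can be ignored. For any other block define
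$$\Gamma=\mathrm{Id}_b+b\,\Sigma_I/t_I.$$
Since $\operatorname{tr}\Gamma=2b$, we have $\det\Gamma\le2^b$.

Accept each sampled $y$ with probability $\exp(-\frac12y^T(\Gamma-\mathrm{Id}_b)y)$. The overall acceptance probability is $(\det\Gamma)^{-1/2}\ge2^{-b/2}$, and accepted samples have law $\mathcal N(0,\Gamma^{-1})$. By a Chernoff bound and covariance estimation, except with probability $\exp(-\Omega(2^b))$, at least $2^b$ samples are accepted and the second moment $Y$ of the first $2^b$ satisfies
$$\tfrac12\Gamma^{-1}\preceq Y\preceq2\Gamma^{-1}.$$

The matrix $W_I^TYW_I$ is a weighting of the design queries. Since $ww^T\preceq(t_I/b)\Gamma$, its diagonal is at most $2t_I/b$. The factorization $W_I=Y^{-1/2}(Y^{1/2}W_I)$ and the bound $\operatorname{tr}Y^{-1}\le4b$ show that it answers $W_I$ at cost at most $8t_I$.

Eigen-queries of unit weight answer the remaining rows at cost at most $\sum_{i>k}s_i^2\le F(G)^2/k$. By Proposition 1(c) and $\sum_It_I\le\mathrm{opt}(G)$, the ratio is at most
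$$\sqrt{8k/b}+\sqrt{n/k}=O\big((n/b)^{1/4}\big).$$
Since $2^b\ge\sqrt n/2$, some block fails with probability only $\exp(-\Omega(\sqrt n))$. In that case the eigen-queries alone give ratio at most $n^{1/4}$. So the bound holds in expectation.

*Lower bound in (b).* Let $h=\lceil\ln(8N)\rceil$. If $h>n/16$ the claim is trivial. Otherwise let $k=\lceil\sqrt{nh}\,\rceil$. Let $P_0$ be the coordinate projection onto the first $h$ cells. Let $P_1$ project onto a uniformly random $k$-dimensional subspace supported on the other cells. Take $G=P=P_0+P_1$.

If $q$ is an oblivious or single-cell query, the random projection bound shows that, except with probability $e^{-k}\le e^{-h}$,
$$\|P_1q\|^2\le(6k/n)\|q\|^2.\tag{2}$$

Given $P$, the law of the spectral list is invariant under all rotations of the range of $P$, because they preserve $G$. So for each spectral query $q$, the direction of $Pq$ is uniform in that range, conditionally on $Pq\ne0$. Except with probability $e^{-h}$,
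$$\|Pq\|^2\le e^3\,\frac{h+k}{h}\,\|P_0q\|^2.\tag{3}$$

All these inequalities hold together with probability at least $1-3Ne^{-h}\ge5/8$. Assume that they do.

By (2) for single cells, $P_0+\frac n{6k}P_1$ has diagonal at most 1. Thus $\mathrm{opt}(G)\le h+6k^2/n=O(h)$.

Now let $X$ be any weighting of the design with sensitivity 1. Then $\operatorname{tr}X\le n$ and $\operatorname{tr}(P_0X)\le h$. Summing (2) and (3) with the weights gives
$$\operatorname{tr}(P_1X)\le6k+e^3(h+k)=O(k).$$
Apply Proposition 1(d) to an orthonormal basis of the range of $P_1$. The cost is $\Omega(k)$, so the squared ratio is $\Omega(k/h)=\Omega(\sqrt{n/h})$. Averaging gives a fixed $P_1$ with the claimed expected ratio. ∎

A rule of either kind therefore needs $2^{\Omega(n)}$ queries to achieve a constant ratio.

### 5.2 Eigen-Queries of Sub-Workloads

The last lower bound works because a spectral rule cannot separate the few cells with large profile from the rest. The following design uses the profile to separate them.

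> **Program 2 (Peeled eigen-queries).** Input: $G$ and an integer $1\le t\le\log_2n$.
> 1. Set $\gamma=n^{1/t}$, $S_1=[n]$ and $S_{t+1}=\emptyset$.
> 2. For $l=1,\dots,t-1$, let $S_{l+1}$ be the $\lfloor n/\gamma^l\rfloor$ cells of $S_l$ with the largest entries in $d(G_{S_l})$.
> 3. For each $l\le t$, output the eigen-queries of $G_{S_l}$, with all entries outside $S_l\setminus S_{l+1}$ set to zero.

**Theorem 6 (Peeling).** Program 2 outputs fewer than $2n$ design queries. On every workload, their best weighting has ratio at most $\sqrt t\,n^{1/(4t)}$. For $t=\lfloor\log_2n\rfloor$, this is at most $\sqrt{2\log_2n}$.

*Proof.* Since $\gamma\ge2$, we have $\sum_l|S_l|<2n$.

Fix $l$, and let $T=S_l\setminus S_{l+1}$ and $d=d(G_{S_l})$. For each $j\in T$, at least $|S_{l+1}|+1\ge n/\gamma^l$ entries of $d$ are at least $d_j$. Propositions 1(a) and 2 give $\|d\|_2^2\le\mathrm{opt}(G)$. Therefore
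$$\max_{j\in T}d_j\le\sqrt{\mathrm{opt}(G)\,\gamma^l/n},\qquad\|d\|_1\le\sqrt{\mathrm{opt}(G)\,n/\gamma^{l-1}}.$$

Weight the eigen-queries of $G_{S_l}$ by $u_i=s_i$, and delete the columns outside $T$ from the resulting factorization. This answers $G_T$ at cost at most $\|d\|_1\max_{j\in T}d_j\le\sqrt\gamma\cdot\mathrm{opt}(G)$.

The $t$ sets $T$ partition the cells, so Proposition 1(b) gives total cost at most $t\sqrt\gamma\cdot\mathrm{opt}(G)$. For $t=\lfloor\log_2n\rfloor$, we have $\gamma\le4$. ∎

Since $\sum_l|S_l|^3\le\frac87n^3$, the additional eigendecompositions add only a constant fraction to the usual cubic cost of the first.

## 6 Related Work

The matrix mechanism is due to Li, Hay, Rastogi, Miklau and McGregor [9]. Design queries, Eigen-Design and both optimizations are from Li and Miklau [10]. Their companion paper [11] proves the singular value bound and controls its looseness through the largest diagonal entry of $G^{1/2}$. That argument is the last inequality of Proposition 2. We know of no earlier tight analysis of Eigen-Design and no earlier guarantee for its two optimizations.

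Later work optimizes over all strategies. It includes the convex solver of Yuan et al. [20] and the fixed-point iteration of Denisov et al. [3], whose global convergence was proved by Rush [16]. That iteration reweights the cells before each eigendecomposition, so it is not spectral in the sense of Definition 4. These methods converge to the optimum, whereas Program 2 serves to show how little adaptivity is needed to escape Theorem 5. Setting aside the well-served elements and recursing on the rest is a familiar device, for example from partial coloring in discrepancy theory.

HDMM [13], ResidualPlanner [19] and QuerySmasher [8] scale to large domains by exploiting product or marginal structure. Nikolov, Talwar and Zhang [15] and Edmonds, Nikolov and Ullman [5] compare correlated Gaussian noise with arbitrary private mechanisms. Hereditary lower bounds, which use the restriction to subsets of cells in Proposition 1(a), appear in [15] and in the work of Matoušek, Nikolov and Talwar [12]. We make no claim about mechanisms outside the matrix mechanism.

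The quantity $\mathrm{opt}(G)$ also arises in quantum information. It is the least trace of a matrix dominating $ww^T$ for every column $w$ of $W$. This is the dual program for optimal discrimination of pure states [21]. In that language, $\|d\|_2^2$ is the success probability of the square-root measurement [1, 7], so the second inequality of Proposition 2 is known in another form. Sentís et al. [17] used the diagonal of $G^{1/2}$ to analyze one particular Toeplitz family. We are not aware of an earlier statement of inequality (1) for all positive semidefinite Toeplitz matrices.

## 7 Conclusions and Future Work

The worst-case ratio of Eigen-Design is $\sqrt{(1+\sqrt n)/2}$ for square $n$, and its supremum over stationary workloads is $\sqrt2$. Both faster variants keep the worst-case order of the full algorithm when their size parameter is at least of order $\sqrt n$. No spectral design of polynomial size improves the exponent $1/4$, but one additional eigendecomposition on adaptively selected cells lowers it to $1/8$.

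Three questions remain open here. We do not know the exact supremum for non-square $n$. We have not analyzed the randomly sampled workloads on which Eigen-Design also performed well in [10]. Finally, we do not know whether the factor $\sqrt{\log n}$ in Theorem 6 is necessary once the weights are optimized.

## References

[1] V. P. Belavkin. Optimal multiple quantum statistical hypothesis testing. *Stochastics*, 1, 1975.

[2] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1), 2003.

[3] S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In *NeurIPS*, 2022.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[5] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

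[6] H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. In *ICML*, 2023.

[7] P. Hausladen and W. K. Wootters. A "pretty good" measurement for distinguishing quantum states. *Journal of Modern Optics*, 41(12), 1994.

[8] G. He, Y. Xiao, J. Bai, X. Gu, Z. Ding, W. Yin, and D. Kifer. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868, 2026.

[9] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. In *PODS*, 2010.

[10] C. Li and G. Miklau. An adaptive mechanism for accurate query answering under differential privacy. *PVLDB*, 5(6), 2012. arXiv:1202.3807.

[11] C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. In *ICDT*, 2013. arXiv:1202.3399.

[12] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.

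[13] R. McKenna, G. Miklau, M. Hay, and A. Machanavajjhala. HDMM: Optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118, 2021.

[14] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

[15] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

[16] K. Rush. Global convergence of multiplicative updates for the matrix mechanism: A collaborative proof with Gemini 3. arXiv:2603.19465, 2026.

[17] G. Sentís, E. Bagan, J. Calsamiglia, G. Chiribella, and R. Muñoz-Tapia. Quantum change point. *Physical Review Letters*, 117, 2016.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Y. Xiao, G. He, D. Zhang, and D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. In *NeurIPS*, 2023. Extended version: arXiv:2305.08175.

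[20] G. Yuan, Y. Yang, Z. Zhang, and Z. Hao. Convex optimization for linear query processing under approximate differential privacy. In *KDD*, 2016.

[21] H. P. Yuen, R. S. Kennedy, and M. Lax. Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Transactions on Information Theory*, 21(2), 1975.
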